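# Ranking and Selection with Streaming Input Data: The Exact Cost of Simulating under the Current Input Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When input data are collected while simulations run, each simulation is usually driven by the latest input estimate. Averaging the outputs then doubles the variance due to input uncertainty. We determine how much of this loss is unavoidable. With $T$ stages and $d=o(\sqrt T)$ input parameters, the best covariance attainable from the input data and the simulation outputs is an explicit matrix, in which the dimension enters through the limit of $(\log T)/d$. The loss vanishes when $d\ll\log T$, although for fixed $d$ it vanishes only at the rate $d/\log T$. When $d\gg\log T$, no metamodel improves on a weighted average in the minimax sense, and the worst-case inflation of variance is exactly $4/3$. We construct a procedure that attains the bound for nonlinear, non-Gaussian models with unknown parameters, and we derive corresponding bounds on the probability of correct selection.

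## 1 Introduction

**Ranking and selection** (R&S) uses simulation to find the best of finitely many system designs. In the fixed budget formulation, a procedure is judged by its probability of correct selection (PCS). When the input distributions are estimated from data, the performance estimates carry both input uncertainty and simulation uncertainty. If all data arrive before simulation starts, the two covariances add up [3]. We write their sum as $A+B$.

Wang and Zhou [19] study R&S in which data collection and simulation proceed simultaneously. In every stage they update the input estimate and simulate under it, and at the end they average all outputs. Their central limit theorem, on which their simulation budget allocation rests, has covariance $2A+B$. The factor two arises because early outputs were generated under poor estimates. It appeared earlier in Wu, Wang and Zhou [21], who reduce it by discarding a fraction of the oldest outputs, at the expense of the simulation term.

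Other works handle streaming data through a model of the response. In [20], simulations are run under fixed components of the input distribution. Song and Kim [15] pool outputs at fixed design points by kernel ridge regression, and Gonzalez-Hodar and Song [7] build a metamodel into a procedure with a good-selection guarantee. To our knowledge, the following question has not been asked: *once the simulations have been run under the successive input estimates, what is the best that any procedure can do with the outputs?*

An old output could be corrected if the gradient of the response were known. The only variation from which to learn that gradient is the drift of the input estimate itself, and the squared drift accumulates like $\log T$ per coordinate. The answer therefore depends on how $\log T$ compares with the number $d$ of input parameters.

Several of our tools have precedents. Logarithmic growth of information about a slope is known in stochastic approximation from Lai and Robbins [9]. Power weights [5] and the averaging of short-memory iterates [13] are also familiar there. Dicker [4] relates ridge regression to minimax estimation over spheres, and the risk of ridge regression with dependent samples is computed in [1, 2, 11]. The drift covariance is a rank-one perturbation of the Hilbert $L$-matrix, whose spectrum is studied by Štampach [16]. These works do not give an efficiency bound for the performance at an unknown input parameter.

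Our contributions are as follows.

1. We prove a lower bound for all estimators and selection rules that use the input data and the simulation outputs (Theorem 1). The bound is an explicit covariance $\Gamma_\kappa$, where $\kappa=\lim(\log T)/d$. For fixed $d$ we also find the exact second-order term (Theorem 2).
2. We construct one procedure that attains $\Gamma_\kappa$ for every $\kappa\in[0,\infty]$, without knowing gradients or covariances (Theorem 3). Its PCS is asymptotically minimax for two designs, and its error probability is within a factor $K-1$ of minimax for $K$ designs (Theorem 4).
3. We show that the worst-case cost of simulating under the current estimate is a factor $4/3$, and that weighting each output by its stage number always achieves this factor (Corollary 1). The cost disappears if each simulation uses only a recent block of the input data (Proposition 1).

Section 2 states the problem and Section 3 gives the lower bounds. Sections 4 and 5 present the procedure and its guarantees. Section 6 compares the variances numerically, and Section 7 concludes. All proofs are in Appendix A.

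## 2 Problem Statement

### 2.1 Basic Setting

There are $K$ designs and $T$ stages. The vector of expected performances under input parameter $\theta\in\mathbb R^d$ is $\mu(\theta)\in\mathbb R^K$. The best design $b$ maximizes $\mu_i(\theta^c)$, where $\theta^c$ is the true parameter. We fix the stage-wise allocation of data collection and simulation, as in the rate optimization problems of [19].

Stage $t$ supplies an unbiased batch estimate $D_t$ of $\theta^c$. The designs are then simulated under $\hat\theta_t=t^{-1}\sum_{s\le t}D_s$, which gives a vector of stage averages
$$Y_t=\mu(\hat\theta_t)+\varepsilon_t .$$
A *rule* is any, possibly randomized, function of $(D_t,Y_t)_{t\le T}$.

We assume that $\operatorname{Cov}(D_t)$ is nonsingular and choose coordinates in which it is the identity. Our procedure is invariant under this change and does not need to know it. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

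**Assumption 1** (Input data). $D_t=\theta^c+\xi_t$, where the $\xi_t$ are i.i.d. with mean zero and covariance $I_d$, and $\mathbb E(u^\top\xi_t)^4\le H$ for all unit vectors $u$.

**Assumption 2** (Simulation outputs).

1. Given all input data, the $\varepsilon_t$ are independent. The law of $\varepsilon_t$ depends only on $\hat\theta_t$. It has mean zero and covariance $B(\hat\theta_t)$, and the fourth moment of $|\varepsilon_t|$ is at most $H$.
2. There is $G\in\mathbb R^{d\times K}$ such that, for all parameter values $\theta$,
$$|\mu(\theta)-\mu(\theta^c)-G^\top(\theta-\theta^c)|\le H|\theta-\theta^c|^2,\qquad \|B(\theta)-B(\theta^c)\|\le H|\theta-\theta^c| .$$

These assumptions allow dependent input streams and common random numbers.

### 2.2 Asymptotic Regime

The instance may depend on $T$, while $K$ and $H$ stay fixed.

**Assumption 3** (Regime). As $T\to\infty$,
$$d^2/T\to0,\qquad \kappa_T:=\frac{\log T}{d}\to\kappa\in[0,\infty],\qquad G^\top G\to A,\qquad B(\theta^c)\to B\succ0 .$$

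The first condition makes the bias of $\mu(\hat\theta_T)$, which can be of order $d/T$, negligible on the scale $T^{-1/2}$. With $m_i$ independent replications of design $i$ per stage, $B=\operatorname{diag}(\sigma_i^2/m_i)$. The variance in Theorem 1 of [19] is then $c^\top(2A+B)c$ with $c=e_i-e_k$.

Choose an invertible $L$ with $B=LL^\top$ and $A=L\operatorname{diag}(\lambda_1,\dots,\lambda_K)L^\top$. Replacing $Y_t$ by $L^{-1}Y_t$ gives *canonical coordinates*, in which $B=I$ and $A=\operatorname{diag}(\lambda_i)$.

## 3 Efficiency Bound

### 3.1 Information in the Drift of the Input Estimate

Let $z_t=\hat\theta_t-\hat\theta_T$, and let $Z$ be the $T\times d$ matrix with rows $z_t^\top$. Each column of $Z$ has covariance
$$C=C_T=\Big(\frac1{\max(s,t)}-\frac1T\Big)_{s,t\le T}.$$

**Lemma 1.** We have $\|C\|\le4$ and $\log T-1\le\operatorname{tr}C\le\log T$. If $v=p(p+1)$ with $p>0$, then, locally uniformly in $v>0$,
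$$\frac1T\mathbf 1^\top(I+vC)^{-1}\mathbf 1\to\frac1{1+p},\qquad \frac{\operatorname{tr}C(I+vC)^{-1}}{\log T}\to\frac1{2p+1}.$$

The second limit is the real-argument analogue of [16, Corollary 9]. We give a short direct proof of both.

For $\lambda>0$ and $\kappa<\infty$, define $p_\kappa(\lambda)$ as the positive solution $p$ of
$$p(p+1)\Big(\frac1\lambda+\frac{\kappa}{2p+1}\Big)=1. \tag{1}$$
The left side increases strictly from $0$ to $\infty$, so the solution is unique. Set $p_\kappa(0)=p_\infty(\lambda)=0$. Since $p_\kappa(\lambda)\le\min(\lambda,2/\kappa)$, this function is jointly continuous on $[0,\infty]\times[0,\infty)$.

**Lemma 2.** Suppose the input data are Gaussian and $\kappa_T\to\kappa<\infty$. For $\lambda\ge0$ and $p=p_\kappa(\lambda)$, in probability,
$$\frac1T\mathbf 1^\top\Big(I_T+\frac\lambda dZZ^\top\Big)^{-1}\mathbf 1\to\frac1{1+p},\qquad \frac\lambda d\operatorname{tr}\Big(I_d+\frac\lambda dZ^\top Z\Big)^{-1}\to p(p+1).$$

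### 3.2 Lower Bounds

Applying $p_\kappa$ to eigenvalues, define
$$P=B^{1/2}\,p_\kappa\big(B^{-1/2}AB^{-1/2}\big)\,B^{-1/2},\qquad \Gamma_\kappa=A+B+PB. \tag{2}$$
In canonical coordinates, $\Gamma_\kappa=\operatorname{diag}\big(\lambda_i+1+p_\kappa(\lambda_i)\big)$. The two extremes are
$$\Gamma_\infty=A+B,\qquad \Gamma_0=A+\tfrac12B+\tfrac12B^{1/2}\big(I+4B^{-1/2}AB^{-1/2}\big)^{1/2}B^{1/2}.$$

The lower bound already holds for Gaussian affine instances. Let $\mathcal P_T(m)$ be the set of instances with $\xi_t\sim\mathcal N(0,I)$, $\varepsilon_t\sim\mathcal N(0,B)$ and
$$\mu(\theta)=m+G^\top(\theta-\theta^c),\qquad |\theta^c|\le1,\qquad \|G^\top G-A\|\le(\log T)^{-1/4}.$$
Rules are allowed to know $A$ and $B$.

**Theorem 1** (Efficiency bound). Suppose $d\ge\operatorname{rank}A$, $d^2/T\to0$ and $\kappa_T\to\kappa$. Let $\zeta\sim\mathcal N(0,\Gamma_\kappa)$.

1. There is a sequence $\epsilon_T\to0$ with the following property. For every rule $\phi_T$ there is a randomized function $\psi_T$ on $\mathbb R^K$ such that, for all $m\in\mathbb R^K$ and all losses $0\le f\le1$,
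$$\sup_{\mathcal P_T(m)}\mathbb Ef(\phi_T)\ \ge\ \mathbb Ef\big(\psi_T(m+T^{-1/2}\zeta)\big)-\epsilon_T .$$
2. For every loss $f\ge0$ with convex symmetric sublevel sets,
$$\liminf_{T\to\infty}\ \inf_{\phi_T}\ \sup_m\ \sup_{\mathcal P_T(m)}\mathbb Ef\big(\sqrt T(\phi_T-m)\big)\ \ge\ \mathbb Ef(\zeta).$$

In the worst case, therefore, the whole experiment is worth no more than one observation from $\mathcal N(\mu(\theta^c),\Gamma_\kappa/T)$. If $A\neq0$, the benchmark $A+B$ is out of reach unless $d=o(\log T)$. Even for fixed $d$, it can be approached only logarithmically.

**Theorem 2** (Fixed dimension). Fix $d$, a vector $c\ne0$ and a nonempty open set $\mathcal G\subset\mathbb R^{d\times K}$. Take the supremum below over Gaussian affine instances with noise covariance $B$, $G\in\mathcal G$, and arbitrary $m$ and $\theta^c$. Then
$$\inf_{\phi_T}\ \sup\Big\{T\,\mathbb E(\phi_T-c^\top m)^2-c^\top(G^\top G+B)c\Big\}=\frac{d+o(1)}{\log T}\;c^\top Bc .$$

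Estimating the coefficients of $d$ control variates from $n$ replications inflates the variance by about $1+d/n$ [10]. Theorem 2 has the same form, but $T$ stages count as only $\log T$ replications.

### 3.3 Remark on the Scope of the Bounds

The bounds concern rules that see input data and outputs. A direct gradient estimator, such as the likelihood ratio estimator used for allocation in [19], also uses the variates inside a replication. It is not covered.

The bounds also rely on simulating under $\hat\theta_t$. Using a less accurate input estimate removes the loss, by the same mechanism as in [13].

**Proposition 1.** Divide the stages into blocks of length $n=\lceil d^{1/2}T^{3/4}\rceil$. In each complete block after the first, simulate under the mean of the $D_t$ in the preceding block. Suppose Assumptions 1–3 hold with these parameters in place of $\hat\theta_t$. Then the plain average $\bar Y$ of these outputs satisfies
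$$\sqrt T\big(\bar Y-\mu(\theta^c)\big)\Rightarrow\mathcal N(0,A+B).$$

## 4 Drift-Corrected Aggregation Procedure

We return to simulations run under $\hat\theta_t$. Information about the gradient is spread evenly over $\log t$, whereas information about the level of the response is spread evenly over $t$. The two can therefore be learned from disjoint sets of stages. Put
$$\omega=\exp\sqrt{\log(T/d^2)},\qquad T_0=\lceil d^2\omega\rceil,\qquad T_1=\lfloor T/\omega\rfloor .$$
Both $\omega$ and $T_1/T_0$ tend to infinity. We call $T_0<t\le T_1$ the *pilot stages*.

### 4.1 Parameter Estimation

Let $\tilde X$ and $\tilde Y$ have as rows the pilot values of $\hat\theta_t^\top$ and $Y_t^\top$, centered at their pilot means. Let $\hat B=\tilde Y^\top\tilde Y/(T_1-T_0)$, and let $\hat\Sigma$ be the sample covariance of $D_1,\dots,D_{T_1}$.

The matrix $A$ can be estimated from the outputs alone, even when $G$ cannot. For $4^{j+1}\le T$, define $a_j\in\mathbb R^T$ by
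$$a_{jt}=2^{-j}\,\mathbf 1\{4^j<t\le2\cdot4^j\}-2^{-j-1}\,\mathbf 1\{2\cdot4^j<t\le4^{j+1}\}.$$
Let $\mathcal J$ be the set of $j$ for which $a_j$ is supported on the pilot stages. With $\Delta_j=\sum_ta_{jt}Y_t$ and $\gamma=3-4\log2$, set
$$\hat A=\frac1\gamma\Big[\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\Delta_j\Delta_j^\top-\frac32\hat B\Big]_+ ,$$
where $[\cdot]_+$ replaces negative eigenvalues by zero. Define $\hat P$ by (2), using $\hat A$, $\hat B$ and $\kappa_T$.

If $d>\log^2T$, set $\hat G=0$. Otherwise let $\hat G$ solve
$$\hat\Sigma\hat G+S\hat G\hat Q=U\hat Q,\qquad S=\frac{\tilde X^\top\tilde X}d,\quad U=\frac{\tilde X^\top\tilde Y}d,\quad \hat Q=\hat B^{-1}\hat A. \tag{3}$$
Diagonalizing $\hat Q$ splits (3) into $K$ ridge regressions, so the solution is unique.

### 4.2 Aggregation of Simulation Outputs

Each later output is corrected for its drift and given a matrix power weight:
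$$\hat\mu_T=\sum_{t=T_1+1}^TW_t\big(Y_t-\hat G^\top z_t\big),\qquad W_t=\Big(\sum_{s=T_1+1}^T(s/T)^{\hat P}\Big)^{-1}(t/T)^{\hat P}. \tag{4}$$

> **Algorithm 1** (Drift-corrected aggregation)
>
> 1. For $t=1,\dots,T$, collect $D_t$, update $\hat\theta_t$, and simulate to obtain $Y_t$.
> 2. From the first $T_1$ stages, compute $\hat\Sigma,\hat B,\hat A,\hat P$ and $\hat G$.
> 3. Compute $\hat\mu_T$ by (4), and output $\hat b=\arg\max_i\hat\mu_{T,i}$.

If $\mathcal J$ is empty, or if $\hat\Sigma$ or $\hat B$ is singular, use the plain average instead. The probability of this event tends to zero.

## 5 Consistency and Asymptotic Optimality

Assumptions 1–3 are in force throughout this section.

### 5.1 Consistency

**Lemma 3.** In probability, $\|\hat\Sigma-I\|\to0$, $\hat B\to B$, $\hat A\to A$ and $\hat P\to P$.

The gradient estimate is generally inconsistent when $\kappa<\infty$, but its error has a deterministic limiting size.

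**Lemma 4.** In probability, $(G-\hat G)^\top(G-\hat G)\to P(I+P)B$.

### 5.2 Asymptotic Optimality

**Theorem 3** (Attainment). For every $\kappa\in[0,\infty]$,
$$\sqrt T\big(\hat\mu_T-\mu(\theta^c)\big)\Rightarrow\mathcal N(0,\Gamma_\kappa).$$

This holds along every sequence of instances that satisfies the assumptions. Hence part 2 of Theorem 1 is an equality for bounded continuous losses.

**Corollary 1** (The factor $4/3$).

1. $A+B\preceq\Gamma_\kappa\preceq\Gamma_0\preceq\frac43(A+B)$. The last inequality is an equality exactly when $A=2B$.
2. The estimator $\sum_{t>T_1}tY_t\big/\sum_{t>T_1}t$ is asymptotically normal with covariance $\frac43(A+B)$.
3. If $\kappa=0$, then (4) attains $\Gamma_0$ with $\hat G=0$.

For the estimator in part 2, the simulation budget allocation problem of [19] keeps its form, with the factor two removed from the rate balance condition.

We now turn to selection. For $\delta>0$, let $\mathcal M_T$ be the set of vectors in $\mathbb R^K$ whose largest coordinate exceeds all others by at least $\delta/\sqrt T$. Let $\Phi$ be the standard normal distribution function, and put
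$$\sigma_\kappa^2=\max_{i\ne k}\,(e_i-e_k)^\top\Gamma_\kappa(e_i-e_k).$$

**Theorem 4** (Selection). If $\mu(\theta^c)\in\mathcal M_T$, Algorithm 1 satisfies
$$\limsup_{T\to\infty}\,(1-\mathrm{PCS})\le(K-1)\,\Phi(-\delta/\sigma_\kappa).$$
Every sequence of selection rules satisfies
$$\liminf_{T\to\infty}\ \sup_{m\in\mathcal M_T}\ \sup_{\mathcal P_T(m)}(1-\mathrm{PCS})\ge\Phi(-\delta/\sigma_\kappa).$$

The bounds coincide for $K=2$. For every $K$, they have the same exponent $\delta^2/(2\sigma_\kappa^2)$ as $\delta\to\infty$.

## 6 Numerical Study

The table evaluates the limiting variances in one canonical coordinate, where $B=1$ and $A=\lambda$. Its entries come from the formulas and are not simulation results. The moving window of [21] discards a fraction $\eta$ of the outputs and has variance
$$\lambda\Big(\frac2{1-\eta}+\frac{2\eta\log\eta}{(1-\eta)^2}\Big)+\frac1{1-\eta},$$
which we minimize over $\eta$.

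| $\lambda$ | Plain average [19] | Best window [21] | Linear weights | $\Gamma_0$ | $\Gamma_1$ | $\Gamma_4$ | $\Gamma_\infty$ |
|---|---|---|---|---|---|---|---|
| 0.5 | 2.00 | 1.94 | 2.00 | 1.87 | 1.79 | 1.67 | 1.50 |
| 2 | 5.00 | 4.19 | 4.00 | 4.00 | 3.65 | 3.25 | 3.00 |
| 6 | 13.00 | 9.36 | 9.33 | 9.00 | 8.00 | 7.29 | 7.00 |

Intermediate values of $\kappa_T$ occur in small problems. The first quadratic example of [19] has $d=6$ and $T=400$, so $\kappa_T\approx1.0$. Its four-channel inventory example has $\kappa_T\approx1.7$. At such sizes the limits are only indicative. In particular, $\hat A$ averages only $O(\log T)$ terms, so Algorithm 1 needs very long horizons. The linear weights require no parameter estimation.

## 7 Conclusion

Simulating under the current input estimate has an exact cost, the matrix $PB$ in (2). When $A\ne0$, this cost vanishes if and only if $d=o(\log T)$, and it never exceeds one third of $A+B$. Our results concern fixed stage-wise allocations and performance gaps of order $T^{-1/2}$. They do not determine the best time-varying allocation or the large deviations rate at a fixed gap.

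## A Technical Proof

Write $x_t=\hat\theta_t-\theta^c$ and $r_t=\mu(\hat\theta_t)-\mu(\theta^c)-G^\top x_t$. Let $X,\Xi,Y,\mathcal E,\mathcal R$ be the matrices with rows $x_t^\top,\xi_t^\top,Y_t^\top,\varepsilon_t^\top,r_t^\top$. Then $X=\mathcal C\Xi$, where $\mathcal C_{ts}=\mathbf 1\{s\le t\}/t$. Hardy's inequality gives $\|\mathcal C\|\le2$, and $C=\mathcal C\mathcal C^\top-\mathbf 1\mathbf 1^\top/T$. Limits of random quantities are in probability unless marked by $\Rightarrow$.

The vectors $a_j$ have disjoint supports, and $a_j^\top\mathbf 1=0$ and $|a_j|^2=3/2$. Since $C_{st}$ depends only on $\max(s,t)$, we have $a_j^\top Ca_k=0$ for $j\ne k$. The number $\gamma_j=a_j^\top Ca_j=|\mathcal C^\top a_j|^2$ is positive and does not depend on $T$. With $\varphi=\mathbf 1_{(1,2]}-\frac12\mathbf 1_{(2,4]}$, a Riemann sum gives
$$\lim_{j\to\infty}\gamma_j=\iint\frac{\varphi(u)\varphi(y)}{\max(u,y)}\,du\,dy=2(1-\log2)+(1-\log2)-\log2=\gamma. \tag{5}$$

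### A.1 Proof of Lemma 1

The bounds follow from $0\preceq C\preceq\mathcal C\mathcal C^\top$ and $\operatorname{tr}C=\sum_{t=2}^T1/t$.

The last row and column of $C_{n+1}$ vanish, and the remaining block is $C_n+\mathbf 1\mathbf 1^\top/(n(n+1))$. Put $f_n=\mathbf 1^\top(I+vC_n)^{-1}\mathbf 1$ and $u_n=f_n/n\in(0,1]$. The rank-one update formulas give
$$f_{n+1}=1+\frac{f_n}{1+vu_n/(n+1)}=f_n+1-vu_n^2+O(1/n),$$
$$\frac{\det(I+vC_{n+1})}{\det(I+vC_n)}=1+\frac{vu_n}{n+1}.$$
The number $u=1/(1+p)$ satisfies $1-vu^2=u$. Hence
$$f_{n+1}-(n+1)u=(f_n-nu)\Big(1-\frac{v(u_n+u)}n\Big)+O(1/n).$$
The factor on the right lies in $[0,1]$ for large $n$. Thus $f_n-nu=O(\log n)$, which proves the first limit.

Since $vu=p$, we also get $\log\det(I+vC_T)/\log T\to p$. These functions of $v$ are concave and their limit is differentiable. Their derivatives therefore converge to $dp/dv=1/(2p+1)$, which is the second limit. Both limits are locally uniform because the functions are monotone in $v$ and the limits are continuous. ∎

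### A.2 Proof of Lemma 2

We use the leave-one-out method, as in [14]. The case $\lambda=0$ is trivial, so let $\lambda>0$. Note that $d\to\infty$ and $\operatorname{tr}C=O(d)$.

Let $y_1,\dots,y_d$ be the columns of $\sqrt{\lambda/d}\,Z$. They are independent $\mathcal N(0,\lambda C/d)$. Put $R=(I+\sum_ky_ky_k^\top)^{-1}$, let $R_k$ be the same matrix with term $k$ omitted, and set $q_k=y_k^\top R_ky_k$. Then
$$R_k-R=\frac{R_ky_ky_k^\top R_k}{1+q_k},\qquad y_k^\top R=\frac{y_k^\top R_k}{1+q_k},\qquad \operatorname{tr}(R_k-R)\le1. \tag{6}$$

Given $R_1$, the variance of $q_1$ is $2(\lambda/d)^2\operatorname{tr}[(CR_1)^2]=O(1/d)$, and its mean is $(\lambda/d)\operatorname{tr}(CR_1)$. By (6), deleting another column changes this mean by at most $4\lambda/d$. The Efron–Stein inequality therefore gives $\operatorname{Var}q_1=O(1/d)$.

Set $v_T=\lambda/(1+\mathbb Eq_1)$ and $\bar R=(I+v_TC)^{-1}$. Since $0\le\mathbb Eq_1\le\lambda\kappa_T$, the sequence $v_T$ stays in a compact subset of $(0,\infty)$. Take expectations in $R-\bar R=\bar R(v_TC-\sum_ky_ky_k^\top)R$ and use (6):
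$$\mathbb ER-\bar R=v_T\bar RC\,\mathbb E(R-R_1)+d\,\mathbb E\Big[\Big(\frac1{1+\mathbb Eq_1}-\frac1{1+q_1}\Big)\bar Ry_1y_1^\top R_1\Big].$$
The first term has norm at most $4\lambda/d$. For unit vectors $u,u'$, the variables $u^\top\bar Ry_1$ and $y_1^\top R_1u'$ are, given $R_1$, centered normal with variance at most $4\lambda/d$. By Hölder's inequality, the second term has norm $O(d^{-1/2})$.

Thus both $\mathbb ER$ and $\mathbb ER_1$ are within $O(d^{-1/2})$ of $\bar R$ in operator norm. It follows that
$$\frac1{v_T}=\frac1\lambda+\frac{\operatorname{tr}(C\,\mathbb ER_1)}d=\frac1\lambda+\kappa_T\frac{\operatorname{tr}(C\bar R)}{\log T}+o(1).$$
By Lemma 1 and the uniqueness in (1), $v_T\to p(p+1)$.

Take $u=\mathbf 1/\sqrt T$. By (6), $0\le u^\top(R_k-R)u\le(u^\top R_ky_k)^2$, so Efron–Stein gives $\operatorname{Var}(u^\top Ru)=O(1/d)$. Hence $u^\top Ru-u^\top\bar Ru\to0$, and Lemma 1 gives the first claim.

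By the Schur complement formula, the $k$th diagonal entry of $(I+\lambda Z^\top Z/d)^{-1}$ is $1/(1+q_k)$. Since $\mathbb E|\lambda/(1+q_k)-v_T|=O(d^{-1/2})$, the second claim follows. ∎

### A.3 Proof of Theorem 1

Use canonical coordinates and fix $m$. Draw $\theta^c\sim\mathcal N(0,T^{-1/2}I)$. If $\kappa<\infty$, independently draw the rows of $G$ as i.i.d. $\mathcal N(0,A/d)$. If $\kappa=\infty$, fix $G$ with $G^\top G=A$.

We have $\mathbb E|\theta^c|^2\to0$ and $\|G^\top G-A\|=O_P((\log T)^{-1/2})$. The instance therefore lies in $\mathcal P_T(m)$ with probability tending to one, and it suffices to bound the risk under this mixture.

The data are equivalent to $(\hat\theta_T,Z,Y)$, where
$$Y_t=m+G^\top x_T+G^\top z_t+\varepsilon_t .$$
Here $x_T\sim\mathcal N(0,I/T)$ is uncorrelated with $Z$, hence independent of it. We make three changes to the law of the data. Each has a total variation cost that tends to zero and does not depend on $m$.

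*First change.* Given $(x_T,Z,G,\mathcal E)$, we have $\hat\theta_T\sim\mathcal N(x_T,T^{-1/2}I)$. Replace it by an independent $\mathcal N(0,T^{-1/2}I)$ vector. The cost is at most $T^{1/4}\mathbb E|x_T|\le(d^2/T)^{1/4}$.

*Second change.* Now $x_T$ enters only through $G^\top x_T$, whose law given the other variables is $\mathcal N(0,G^\top G/T)$. Replace $m+G^\top x_T$ by an independent $\nu\sim\mathcal N(m,A/T)$. The cost tends to zero because $G^\top G\to A$ and both matrices vanish outside the coordinates with $\lambda_i>0$.

*Third change.* Suppose $\kappa<\infty$, and put $R^{(i)}=(I+\lambda_iZZ^\top/d)^{-1}$. Given $(\nu,Z)$, the columns $Y^{(i)}$ of $Y$ are independent $\mathcal N(\nu_i\mathbf 1,(R^{(i)})^{-1})$. Let
$$\hat\nu_i=\frac{\mathbf 1^\top R^{(i)}Y^{(i)}}{\mathbf 1^\top R^{(i)}\mathbf 1}.$$
Given $(\nu,Z)$, the residual $Y^{(i)}-\hat\nu_i\mathbf 1$ is independent of $\hat\nu_i$, and its law does not involve $\nu$. So, given $Z$ and the residuals,
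$$\hat\nu\sim\mathcal N\Big(m,\ \frac1T\operatorname{diag}\Big(\lambda_i+\frac T{\mathbf 1^\top R^{(i)}\mathbf 1}\Big)\Big).$$
By Lemma 2, replacing this law by $\mathcal N(m,\Gamma_\kappa/T)$ has vanishing cost. If $\kappa=\infty$, apply the same argument to $Y-ZG$ with $R^{(i)}=I$.

After these changes, the data are a function of $\hat\nu\sim\mathcal N(m,\Gamma_\kappa/T)$ and of independent variables whose law is free of $m$. Composing $\phi_T$ with this function defines $\psi_T$ and proves part 1.

In a Gaussian location model, the observation is minimax for every loss with convex symmetric sublevel sets [18, Proposition 8.6]. This gives part 2 for bounded losses. Truncation and monotone convergence give the general case. ∎

### A.4 Proof of Theorem 2

Put $\sigma^2=c^\top Bc$, $\bar z=T^{-1}\sum_tz_t$ and $M=Z^\top Z-T\bar z\bar z^\top$.

Since $\mathbf 1^\top C\mathbf 1=T-\sum_{t\le T}1/t$, the vector $\sqrt T\bar z$ is centered normal with covariance tending to $I_d$. The matrix $Z^\top Z$ has mean $(\operatorname{tr}C)I$, and its entries have variance at most $2\operatorname{tr}C^2\le8\log T$. Hence $M/\log T\to I$. For every fixed $M_0\succeq0$,
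$$(\log T)\,T\bar z^\top(M+M_0)^{-1}\bar z\Rightarrow\chi^2_d. \tag{7}$$

*Upper bound.* Regress $c^\top Y_t$ on $(1,z_t)$ and report the intercept. Given the inputs, it has mean $c^\top(m+G^\top x_T)$ and variance $\sigma^2(1/T+\bar z^\top M^{-1}\bar z)$. The expression in braces in the theorem therefore equals $\sigma^2\,\mathbb E[T\bar z^\top M^{-1}\bar z]$ for every instance.

It remains to prove uniform integrability in (7). We have $M\succeq\frac23\sum_jZ^\top a_ja_j^\top Z$, and the vectors $Z^\top a_j$ are independent $\mathcal N(0,\gamma_jI)$. By (5), $M$ dominates a fixed positive multiple of a standard Wishart matrix with $n\asymp\log T$ degrees of freedom. Each diagonal entry of the inverse of that matrix has law $1/\chi^2_{n-d+1}$. Thus $(\log T)\|M^{-1}\|$ has a bounded fourth moment for large $T$. By Cauchy–Schwarz, the left side of (7) has a bounded second moment.

*Lower bound.* Fix $G_0\in\mathcal G$, and consider
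$$\mu(\theta)=G_0^\top\theta+\frac{Bc}{\sigma^2}(\alpha+g^\top\theta).$$
Give $\alpha$ and $g$ independent, smooth, compactly supported priors with finite Fisher informations $\mathcal I_\alpha$ and $\mathcal I_g$. Choose the support of $g$ so small that $G\in\mathcal G$. Independently draw $\theta^c\sim\mathcal N(0,\tau^2I)$.

Given the input data, $\theta^c$ is $\mathcal N(\rho\hat\theta_T,\rho I/T)$ with $\rho=\tau^2T/(1+\tau^2T)$, and it is independent of $(\alpha,g,Y)$. Hence
$$\mathbb E\big(\phi_T-c^\top\mu(\theta^c)\big)^2=\mathbb E\big(\phi_T-c^\top\mu(\rho\hat\theta_T)\big)^2+\frac\rho T\,\mathbb E|Gc|^2 .$$

The van Trees inequality [6] bounds the Bayes mean squared error for a linear functional with coefficient vector $u$ from below by $u^\top(\mathcal I_{\rm data}+\mathcal I_{\rm prior})^{-1}u$. Apply it to $(\alpha,g)$ given the inputs, with
$$u=\binom1{\rho\hat\theta_T},\qquad \mathcal I_{\rm data}=\sigma^{-2}\sum_t\binom1{\hat\theta_t}\binom1{\hat\theta_t}^{\!\top}.$$
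Dilate the prior of $\alpha$ so that $\mathcal I_\alpha\to0$. By block inversion, the bound increases to
$$\sigma^2\Big[\frac1T+y^\top(M+\sigma^2\mathcal I_g)^{-1}y\Big],\qquad y=\bar z+(1-\rho)\hat\theta_T .$$

As $\tau\to\infty$, we have $\rho\to1$ and $(1-\rho)\hat\theta_T\to0$. By Fatou's lemma, the minimax quantity is at least $\sigma^2\,\mathbb E[T\bar z^\top(M+\sigma^2\mathcal I_g)^{-1}\bar z]$. A second use of Fatou's lemma, with (7), completes the proof. ∎

### A.5 Proof of Proposition 1

There are $T'=n(\lfloor T/n\rfloor-1)\sim T$ outputs in the average. Its error is
$$\frac1{T'}\sum_{t=1}^{T'}G^\top\xi_t+\frac1{T'}\sum_{t=n+1}^{n+T'}\varepsilon_t,$$
plus a remainder of expected norm at most $Hd/n=o(T^{-1/2})$.

Grouped by stage, the displayed terms are martingale differences, and $\varepsilon_t$ is conditionally uncorrelated with $\xi_t$. After scaling by $\sqrt T$, their conditional covariances sum to $A+B+o_P(1)$, and their fourth moments sum to $O(1/T)$. The martingale central limit theorem [8, Corollary 3.1] gives the claim. ∎

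### A.6 Proof of Lemma 3

Assumption 1 gives $\mathbb E|x_t|^2=d/t$ and $\mathbb E|x_t|^4=O(d^2/t^2)$. Since $x_t$ is a reverse martingale, Doob's inequality gives $\mathbb E\max_{t\ge T_0}|x_t|^2\le4d/T_0$. Consequently,
$$\sum_{t>T_0}\mathbb E|r_t|^2=O(1/\omega),\qquad \frac1{\sqrt T}\sum_{t>T_1}\mathbb E|r_t|=O\Big(\frac{d\log\omega}{\sqrt T}\Big)\to0,\qquad \max_{t\ge T_0}\|B(\hat\theta_t)-B\|\to0. \tag{8}$$
We also use the elementary bound
$$\operatorname{Var}\sum_{s,t}F_{st}\alpha_s\beta_t=O(\|F\|_F^2), \tag{9}$$
valid for independent centered pairs $(\alpha_t,\beta_t)$ with bounded fourth moments.

A second moment computation gives $\|\hat\Sigma-I\|=O_P(d/\sqrt{T_1})\to0$.

Let $\Pi$ be the orthogonal projection onto the vectors in $\mathbb R^T$ that are supported on the pilot stages and sum to zero. Padding with zero rows,
$$\tilde X=\Pi X=\Pi Z,\qquad \tilde Y=\tilde XG+\Pi\mathcal E+\Pi\mathcal R .$$
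Here $\|\Pi\mathcal R\|_F\to0$ by (8), and $\mathbb E\|\tilde XG\|_F^2=O(\log(T_1/T_0))=o(T_1-T_0)$. Applying (8) and (9) given the inputs shows that $\mathcal E^\top\Pi\mathcal E/(T_1-T_0)\to B$. Hence $\hat B\to B$.

Put $F=|\mathcal J|^{-1}\sum_{j\in\mathcal J}a_ja_j^\top$, so that the average in $\hat A$ is $Y^\top FY$. Then $F=\Pi F\Pi$, $\operatorname{tr}F=3/2$ and $\|F\|_F^2=9/(4|\mathcal J|)\to0$. The terms of $Y^\top FY$ behave as follows.

- By (8) and (9), $\mathcal E^\top F\mathcal E\to\frac32B$.
- By (5), $G^\top X^\top FXG$ has mean $\operatorname{tr}(FC)\,G^\top G\to\gamma A$. By (9), its entries have variance $O(\|\mathcal C^\top F\mathcal C\|_F^2)\to0$.
- The entries of $\mathcal E^\top FXG$ have second moment $O(\|F\mathcal C\|_F^2)\to0$.
- The terms containing $\mathcal R$ vanish by Cauchy–Schwarz, since $\|F^{1/2}\mathcal R\|_F\to0$.

Thus $\hat A\to A$. The joint continuity of $p_\kappa(\lambda)$ gives $\hat P\to P$. ∎

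### A.7 Proof of Lemma 4

Given $\hat A$ and $\hat B$, formulas (2)–(4) commute with linear changes of output coordinates. We may therefore use canonical coordinates. The claimed limit is then $\operatorname{diag}(p_i(p_i+1))$, where $p_i=p_\kappa(\lambda_i)$.

Along a subsequence with $d>\log^2T$, we have $\hat G=0$, $\kappa=0$ and $p_i(p_i+1)=\lambda_i$, so the claim holds. Assume from now on that $d\le\log^2T$. Then $\omega$ grows faster than every power of $\log T$, and
$$\operatorname{tr}[(I-\Pi)C]\le1+\log T_0+\log(T/T_1)+4=o(\log T). \tag{10}$$
In particular, $\bar s:=\operatorname{tr}(\Pi C)/d\sim\kappa_T$.

**Step 1: Gaussian coupling.** Let $\epsilon=(\log T)^{-4}$. Partition the pilot stages into the intervals on which $\lfloor\epsilon^{-1}\log t\rfloor$ is constant. Let $\Pi_0$ project onto the vectors in the range of $\Pi$ that are constant on each interval. If $\underline t$ is the first stage of the interval containing $t$, then
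$$\mathbb E\|(\Pi-\Pi_0)X\|_F^2\le\sum_t\mathbb E|x_t-x_{\underline t}|^2=d\sum_t\Big(\frac1{\underline t}-\frac1t\Big)\le d(e^\epsilon-1)\log T\to0 .$$
The same bound holds for Gaussian inputs.

Yurinskii's coupling [12, Chapter 10, Theorem 10] concerns a sum of independent centered vectors in $\mathbb R^k$ whose third absolute moments add up to $\beta$. For each $\eta>0$, the sum can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\eta$ with probability $O\big(\varrho(1+|\log\varrho|/k)\big)$. Here $\varrho=\beta k\eta^{-3}$, and the implied constant is universal.

Apply this to $\Pi_0X=\sum_s(\Pi_0\mathcal Ce_s)\xi_s^\top$. The dimension is $k=O(\log^7T)$. Since $|\Pi_0\mathcal Ce_s|^2\le2/\max(s,T_0)$, we have $\beta=O(d^{3/2}T_0^{-1/2})$, so $\beta k\to0$. Take $\eta=(\beta k)^{1/4}$. On an extended probability space, there is thus a matrix $Z'$, distributed as $Z$ under Gaussian inputs, such that
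$$\|\tilde X-\Pi Z'\|_F\to0. \tag{11}$$

Put $S'=Z'^\top\Pi Z'/d$. For a unit vector $u$, the variable $d\,u^\top S'u$ is a weighted sum of independent $\chi^2_1$ variables. The weights lie in $[0,4]$ and sum to $d\bar s$. By [17, Lemma 1], for $y>0$,
$$\mathbb P\big(|u^\top S'u-\bar s|>4\sqrt{\bar sy}+8y\big)\le2e^{-yd}.$$
A union bound over a $1/4$-net of at most $9^d$ unit vectors gives
$$\|S'-\bar sI\|=O_P(1+\sqrt{\bar s}). \tag{12}$$

**Step 2: Removing $\hat\Sigma$.** Define $\mathcal L(M)=M+SM\hat Q$. In an eigenbasis of $S$ with eigenvalues $s_k$, this map multiplies row $k$ on the right by $I+s_k\hat Q$. For all $s\ge0$,
$$(I+s\hat Q)^{-1}=(\hat B+s\hat A)^{-1}\hat B$$
has norm at most $\|\hat B^{-1}\|\,\|\hat B\|$. So $\mathcal L^{-1}$ is $O_P(1)$ as an operator for the Frobenius norm.

Let $G'=\mathcal L^{-1}(U\hat Q)$. By (3), $\hat G-G'=\mathcal L^{-1}((I-\hat\Sigma)\hat G)$, so $\|\hat G-G'\|_F=o_P(\|G'\|_F)$. It suffices to prove the lemma for $G'$.

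Write $U=SG+N+N'$, where $N=\tilde X^\top\mathcal E/d$ and $N'=\tilde X^\top\mathcal R/d$. Since $\mathbb E\|\tilde X\|_F^2=d^2\bar s$, we have $\|N\|_F=O_P(\sqrt{\bar s})$ and $\|N'\|_F=o_P(\sqrt{\bar s})$.

**Step 3: The case $\kappa=\infty$.** By (11) and (12), $\min_ks_k/\bar s\to1$, and $\bar s\to\infty$. We have
$$G'-G=\mathcal L^{-1}\big((N+N')\hat Q\big)-\mathcal L^{-1}(G).$$
The identity $\hat Q(I+s\hat Q)^{-1}=s^{-1}[I-(I+s\hat Q)^{-1}]$ shows that the first term is $O_P(\bar s^{-1/2})$ in Frobenius norm.

By polar decomposition and Lemma 3, $G=O\hat A^{1/2}+o_P(1)$ with $\|O\|_F^2\le K$. Also,
$$\|\hat A^{1/2}(\hat B+s\hat A)^{-1}\|^2\le\|\hat B^{-1}\|/s .$$
So the second term tends to zero as well. This proves the claim, since $P=0$.

**Step 4: The case $\kappa<\infty$.** Now $d\to\infty$, the norms $\|S\|$ and $\|U\|_F$ are $O_P(1)$, and $\|S-S'\|\to0$. Let $Q=\operatorname{diag}(\lambda_i)$, and let $G''$ solve $G''+SG''Q=UQ$. Then
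$$\mathcal L(G'-G'')=(U-SG'')(\hat Q-Q)\to0 .$$
Put $J_i=(I+\lambda_iS)^{-1}$, and let $G_i,N_i$ denote columns of $G,N$. Column $i$ of $G'-G$ is therefore $J_i(\lambda_iN_i-G_i)+o_P(1)$. We compute the inner products of these columns.

Given the inputs, $G_i^\top J_iJ_kN_k$ is centered with variance $O(\|S\|/d)$. By (9), $N_i^\top J_iJ_kN_k$ has conditional variance $O(\|S\|^2/d)$. By (8), its conditional mean is
$$\mathbf 1\{i=k\}\,d^{-1}\operatorname{tr}(SJ_i^2)+o_P(1).$$

In $G_i^\top J_iJ_kG_k$ we may replace $S$ by $S'$, whose law is invariant under orthogonal conjugation. If $u$ is uniform on the unit sphere and $M$ is symmetric with $\|M\|\le1$, then $u^\top Mu$ has mean $d^{-1}\operatorname{tr}M$ and variance at most $2/d$. Polarization gives
$$G_i^\top J_iJ_kG_k=(G_i^\top G_k)\,d^{-1}\operatorname{tr}(J_iJ_k)+o_P(1).$$

Adding these terms, the $(i,k)$ entry of $(G'-G)^\top(G'-G)$ is
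$$\mathbf 1\{i=k\}\frac{\lambda_i}d\operatorname{tr}\big[J_i^2(I+\lambda_iS)\big]+o_P(1)=\mathbf 1\{i=k\}\frac{\lambda_i}d\operatorname{tr}(I+\lambda_iS')^{-1}+o_P(1).$$
Replacing $S'$ by $Z'^\top Z'/d$ changes the last expression by at most $\lambda_i^2d^{-2}\operatorname{tr}[Z'^\top(I-\Pi)Z']$. The mean of this bound tends to zero by (10). Lemma 2 now gives the limit $p_i(p_i+1)$ on the diagonal. ∎

### A.8 Proof of Theorem 3

Put $\bar G=G-\hat G$, and let $V$ be the limit of $\bar G^\top\bar G$. Since $\sum_tW_t=I$,
$$\hat\mu_T-\mu(\theta^c)=G^\top x_T+\sum_{t>T_1}W_t\big(\bar G^\top z_t+\varepsilon_t+r_t\big).$$
For $0<u\le1$, we have $\|u^{\hat P}\|^2\le\|\hat B\|\,\|\hat B^{-1}\|$. By Lemma 3, $T^{-1}\sum_{s>T_1}(s/T)^{\hat P}\to(I+P)^{-1}$. Hence $\max_t\|TW_t\|=O_P(1)$, and
$$TW_{\lceil uT\rceil}\to w(u):=(I+P)u^P$$
uniformly on compact subsets of $(0,1]$. By (8), the terms $r_t$ contribute $o_P(T^{-1/2})$.

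The variables $\xi_1,\dots,\xi_{T_1}$ enter $x_T$ and $z_t$ through the terms
$$\frac{T_1}TG^\top x_{T_1}+\sum_{t>T_1}T_1\Big(\frac1t-\frac1T\Big)W_t\bar G^\top x_{T_1}.$$
We have $|G^\top x_{T_1}|=O_P(T_1^{-1/2})$. If $d>\log^2T$, then $\bar G=G$, and $\sqrt T$ times this display is $O_P(\omega^{-1/2}\log\omega)$. Otherwise $|\bar G^\top x_{T_1}|\le\|\bar G\|\,|x_{T_1}|=O_P(T_1^{-1/2}\log T)$, and the bound gains a factor $\log T$. In that case $\omega$ exceeds every power of $\log T$. Both bounds tend to zero.

What remains of $\sqrt T(\hat\mu_T-\mu(\theta^c))$ is
$$\frac1{\sqrt T}\sum_{s>T_1}\Big[(G^\top+h_s\bar G^\top)\xi_s+TW_s\varepsilon_s\Big],\qquad h_s=\sum_{t\ge s}\frac{TW_t}t-I .$$
All coefficients are known at stage $T_1$, so the summands are martingale differences. To ensure integrability, we may set them to zero when $\|\bar G\|$ or $\max_t\|TW_t\|$ exceeds a large constant. This event is determined at stage $T_1$ and has vanishing probability.

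We then have $\|h_s\|=O(1+\log(T/s))$, and, uniformly on compact subsets of $(0,1]$,
$$h_{\lceil uT\rceil}\to h(u):=\int_u^1\frac{w(y)}y\,dy-I .$$
By Fubini's theorem, $\int_0^1h=0$, so the cross terms between $G$ and $\bar G$ vanish in the limit. Also, $\xi_s$ and $\varepsilon_s$ are conditionally uncorrelated, and $\max_{s>T_1}\mathbb E\|B(\hat\theta_s)-B\|\to0$. The sum of the conditional covariances therefore converges to
$$A+\int_0^1h(u)Vh(u)^\top du+\int_0^1w(u)Bw(u)^\top du. \tag{13}$$
The fourth moments of the scaled summands add up to $O(1/T)$. By the martingale central limit theorem, the limit law is centered normal with covariance (13).

In canonical coordinates $w$ and $h$ are diagonal, and direct integration gives
$$\int_0^1w_{ii}^2=\frac{(1+p_i)^2}{2p_i+1},\qquad \int_0^1h_{ii}^2=\frac1{2p_i+1}. \tag{14}$$
By Lemma 4, $V=\operatorname{diag}(p_i(p_i+1))$. So (13) is diagonal with entries
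$$\lambda_i+\frac{p_i(p_i+1)+(1+p_i)^2}{2p_i+1}=\lambda_i+1+p_i .$$
This matrix is $\Gamma_\kappa$. ∎

### A.9 Proof of Corollary 1

By (1), $p_\kappa(\lambda)$ is nonincreasing in $\kappa$. For $p=p_0(\lambda)$ we have $\lambda=p(p+1)$, and
$$\tfrac43(1+\lambda)-(1+\lambda+p)=\tfrac13(p-1)^2 .$$
This vanishes exactly when $\lambda=2$, which proves part 1.

The derivation of (13) also applies with $\hat G=0$, in which case $V=A$. Taking $I$ in place of $\hat P$ and $P$ in (13) and (14) gives $A+\frac13A+\frac43B$, which proves part 2. If $\kappa=0$, then $A=P(I+P)B$, so keeping $\hat P$ gives $\Gamma_0$. This proves part 3. ∎

### A.10 Proof of Theorem 4

Pass to a subsequence along which $b$ is constant. A false selection implies that, for some $i\ne b$,
$$\sqrt T\,(e_b-e_i)^\top\big(\hat\mu_T-\mu(\theta^c)\big)\le-\delta .$$
Theorem 3 and a union bound give the first claim.

For the second claim, let $c=e_i-e_k$ attain $\sigma_\kappa^2$, and put
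$$m^\pm=T^{-1/2}\big(m^0\pm\delta\,\Gamma_\kappa c/\sigma_\kappa^2\big).$$
Take $m^0_i=m^0_k=0$, and take the other coordinates of $m^0$ fixed and sufficiently negative. Both vectors then lie in $\mathcal M_T$, with best designs $i$ and $k$, respectively.

The means of $\mathcal N(m^+,\Gamma_\kappa/T)$ and $\mathcal N(m^-,\Gamma_\kappa/T)$ are at Mahalanobis distance $2\delta/\sigma_\kappa$. By the Neyman–Pearson lemma, any selection based on one such observation errs with probability at least $\Phi(-\delta/\sigma_\kappa)$ under one of the two laws. Part 1 of Theorem 1 transfers this bound to every rule. ∎
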